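# On the Stability of an $N$-class Aloha Network with Queue-Driven Powers and Brownian Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability region is determined, up to its boundary, for an infinite $N$-class Poisson Aloha network with Rayleigh fading, where the sources follow Gaussian random walks of any speed $v>0$ and each source transmits with power $Q^\beta$, $Q$ being its own queue length. There is no peak power limit, and $\beta>(\alpha-2)/2$, where $\alpha$ is the path loss exponent. The region has a closed form and does not depend on the speed. For Rayleigh link distances, it is the region that Dester, Cardieri and Brito obtained with infinite mobility and powers tuned to the traffic. When these distances are independent across slots, no causal policy, even a centralized one, supports rates outside the closure of this region at all speeds. Other link distance distributions are covered by randomizing the power. Inside the region, the mean delay is of order $1/v^2$ as $v\to0$, which is the best order for any causal policy.

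## I. Introduction

Wireless networks increasingly carry several kinds of traffic on one channel. Each class of terminals has its own density, packet rate and link quality requirement, and a basic design question is which combinations keep all queues stable. The question is difficult because the service that a queue receives depends on the state of all the others.

Explicit answers are available for Poisson networks under the high-mobility assumption, in which the terminals are placed anew in every slot. Stamatiou and Haenggi [2] treated one and two classes. Dester, Cardieri and Brito [1] treated $N$ classes with Rayleigh link distances. They found that constant transmit powers that stabilize the network exist if and only if

$$\sum_{n=1}^N\phi_n\lambda_n\frac{a_n}{1-a_n}<1. \tag{1}$$

Here $\lambda_n$ is the density of class $n$, $a_n$ is its arrival rate, and $\phi_n$ depends on its link distance and decoding threshold.

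Real terminals move very little during a slot. In a static Poisson Aloha network, a positive fraction of the queues is unstable at every load [3], [4]. For finite speeds, Ramesan and Baccelli [5] found the stability condition of one queue among interferers that always transmit. Comparison with such a queue gives sufficient conditions for interacting queues with constant powers.

Necessity is more delicate. The usual dominant-system argument [6] relies on the event that no saturated queue ever empties, which has probability zero when there are infinitely many queues. Moreover, mean-field models of random access can have a lightly loaded equilibrium alongside a congested one [7], [8].

In this work we show that (1) is the exact stability condition at every finite speed, apart from the case of equality, if each source lets its own backlog set its power. The rule uses no messages and no knowledge of arrival rates, densities or speeds. For Gaussian random walks, Rayleigh fading and no peak power limit, we prove the following.

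- The rule $P=Q^\beta$ is stable when an explicit load $\rho$ is below one. When $\rho>1$ and $\beta>(\alpha-2)/2$, every queue grows linearly, even from an empty start. The link distance distribution is arbitrary. In the Rayleigh case, $\rho$ is the left side of (1).
- Suppose that link distances are independent across slots. With a suitable randomization of the power, unnecessary in the Rayleigh case, the rule attains up to the boundary the largest region that causal policies can support at all speeds.
- For $\rho<1$ the mean delay is $\Theta(1/v^2)$ as $v\to0$, and no causal policy has a better order.

Distributed power control for finite networks goes back to Foschini and Miljanic [9] and Yates [10], and backlog-dependent powers appear in [11]. The closest results for infinite systems are those of Sankararaman, Baccelli and Foss [12] and of Shneer and Stolyar [13]. There too a long queue speeds up its own service and slows down its neighbors, but the queues sit on a fixed lattice or graph. In a mobile Poisson network, arbitrarily large regions are overloaded for arbitrarily long times, and the resulting powers reach arbitrarily far. This can destabilize a power control rule at any load, as Section V-C shows.

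Our proofs compare the queues with an upper and a lower barrier in space and time. The upper barrier is a random version of the weighted maximum used in finite power control [10]. The lower barrier is a growing droplet, an idea taken from the theory of metastability.

Section II gives the model, and Section III studies a reference network with prescribed powers. Section IV contains the main results. Section V applies them and compares them with the high-mobility model. The longer proofs are in the appendices.

## II. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\alpha>2$, $\delta=2/\alpha$ | path loss parameters |
| $c_\alpha$ | $\pi\Gamma(1+\delta)\Gamma(1-\delta)$ |
| $n(i)$ | class of source $i$ |
| $\lambda_n$, $\lambda$ | density of class $n$, total density |
| $a_n\in(0,1)$, $\theta_n>0$ | arrival rate, SINR threshold |
| $X_i(t)$, $Y_i(t)$, $R_i(t)$ | source, destination, link distance |
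| $v$, $\Delta=\lceil v^{-2}\rceil$ | speed, time scale of the motion |
| $Q_i(t)$, $P_i(t)$, $M_i(t)$ | queue length, power, power multiplier |
| $D_n$ | stationary mean delay |

At time $0$ the sources of the $N$ classes form independent homogeneous Poisson processes in $\mathbb R^2$. Each source of class $n$ follows a random walk whose steps are centered Gaussian vectors with covariance $v^2\sigma_n^2I$. The constants $\sigma_n>0$ are fixed and $v>0$ is arbitrary. The positions are therefore Poisson in every slot.

The link vector $Y_i(t)-X_i(t)$ is a stationary process whose law depends on the class. Its length is $R_i(t)\in(0,\infty)$. We assume that for every bounded measurable $g$, every $\varepsilon>0$ and every $k$,

$$\mathbb P\Big(\Big|\sum_{t=1}^T\big(g(R_i(t))-\mathbb Eg(R_i(0))\big)\Big|>\varepsilon T\Big)=O(T^{-k}). \tag{2}$$

This covers i.i.d. distances, as in [1], and a constant distance per class, as in [2]. By the moment bounds of [14], it also covers exponentially strongly mixing processes. An example is a Gauss–Markov link vector, whose length is Rayleigh and may vary slowly.

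Let $d_{ji}(t)=|X_j(t)-Y_i(t)|$. The fading gains $h_{ji}(t)$ are i.i.d. exponential with mean one, and the noise power is $N_0\ge0$. The departure indicator $B_i(t)$ equals one when $Q_i(t)>0$ and, in slot $t$,

$$P_ih_{ii}R_i^{-\alpha}>\theta_{n(i)}\Big(N_0+\sum_{j\ne i}P_jh_{ji}d_{ji}^{-\alpha}\Big).$$

The queues evolve as

$$Q_i(t+1)=Q_i(t)-B_i(t)+A_i(t),\qquad Q_i(0)=0,$$

where the $A_i(t)$ are i.i.d. Bernoulli with mean $a_{n(i)}$.

The *queue-driven rule* with exponent $\beta>0$ is

$$P_i(t)=M_i(t)\,Q_i(t)^\beta. \tag{3}$$

The multipliers $M_i(t)\ge0$ are i.i.d. within a class and take finitely many values. The basic case is $M\equiv1$, and a Bernoulli multiplier is an Aloha access decision. We write $M_n$ and $R_n$ for a generic multiplier and link distance of class $n$, and assume $\mathbb P(M_n>0)>a_n$.

Walks, link vectors, fading, arrivals and multipliers are independent of each other and across sources. They are defined for all $t\in\mathbb Z$.

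A *causal policy* is any rule, stationary under translations of the plane, that chooses the powers of slot $t$ from the history of the whole network up to slot $t-1$ and independent randomization. It may know all current queues and all previous positions. Rule (3) is causal.

Probabilities concerning one source refer to the typical source of its class. By Slivnyak's theorem, the other sources then form an independent copy of the network. The network is *stable* if, for each class, the queue length of the typical source is tight over $t\ge0$. Since $Q_i(t)\le t$, stability implies $\mathbb EQ_i(t)/t\to0$.

We call a quantity *negligible in $x$* if it is at most $C_kx^{-k}$ for all $k$ and all $x\ge1$. Except in Appendix C, where $v$ is fixed, such constants are uniform over $v\in(0,1]$. For $v>1$ they may depend on $v$.

## III. Reference Network Analysis

This section defines the load and collects the estimates used later. Set $S_n(0)=0$ and

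$$S_n(y)=\mathbb E\exp\big(-c_\alpha\theta_n^\delta R_n^2/y\big),\qquad y>0.$$

This function increases continuously and strictly from $0$ to $1$. Define $y_n>0$ and the *load* $\rho$ by

$$\mathbb ES_n(y_nM_n^\delta)=a_n,\qquad \rho=\sum_{n=1}^N\lambda_ny_n\,\mathbb EM_n^\delta. \tag{4}$$

Fix numbers $q_n\ge1$ such that $q_n^{\beta\delta}$ is proportional to $y_n$, and put $\bar q=\max_nq_n$.

**Proposition 1.** *Suppose that $N_0=0$ and every source $j$ transmits with power $M_jq_{n(j)}^\beta$. The success probability of class $n$ is then $s_n=\mathbb ES_n(y_nM_n^\delta/\rho)$. Hence $s_n>a_n$ for all $n$ if $\rho<1$, and $s_n<a_n$ for all $n$ if $\rho>1$.*

*Proof.* We have $\int_{\mathbb R^2}(1+|x|^\alpha/s)^{-1}dx=c_\alpha s^\delta$. Given $R_i$ and $M_i>0$, the Poisson generating functional gives the success probability

$$\exp\Big(-c_\alpha\theta_n^\delta R_i^2\,\frac{\sum_m\lambda_my_m\mathbb EM_m^\delta}{y_nM_i^\delta}\Big).$$

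Average this expression and compare with (4). ∎

We also need perturbations of this network. Fix $\eta>0$, $\nu\ge0$ and measurable weights with $0\le b_m(d)\le C(1+d)^\kappa$, where $0\le\kappa<\alpha-2$. For a source $i$ of class $n$, define the *reference service*

$$\xi_i(t)=\mathbf 1\Big\{R_i\le\tfrac1\eta,\ \ M_ih_{ii}R_i^{-\alpha}>\theta_n\Big(\nu+\sum_{j\ne i}b_{n(j)}(d_{ji})M_jh_{ji}d_{ji}^{-\alpha}\Big)\Big\}. \tag{5}$$

It does not depend on any queue.

**Lemma 1.** *For every $\varepsilon>0$, the probability that $\big|\sum_{t=1}^T(\xi_i(t)-\mathbb E\xi_i)\big|>\varepsilon T$ is negligible in $T/\Delta$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $P_i=M_if(Q_i)$, with $f$ nondecreasing and $f(0)=0$. Under the same random inputs, the coordinatewise order of two queue configurations is preserved. Deleting sources can only shorten the remaining queues.*

*Proof.* Let $Q\le Q'$. If $Q_i<Q_i'$, then $Q_i-B_i\le Q_i'-1\le Q_i'-B_i'$. If $Q_i=Q_i'$, source $i$ has the same power in both configurations and no more interference in the first, so $B_i\ge B_i'$. A deleted source acts as a queue held at zero. ∎

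The last estimate shows that clusters are overloaded whatever the powers.

**Lemma 3.** *Fix a class $n$. There are an integer $k$ and constants $r,c,C>0$, independent of $v$, with the following properties. Consider a disc of diameter $r$ and a period of $T$ slots. Let $E$ be the event that exactly $k$ sources of class $n$ start in the concentric disc of diameter $r/2$, and that they all stay in the larger disc. Then $\mathbb P(E)\ge ce^{-Cv^2T}$. Given $E$, their expected total backlog at the end of the period is at least $ka_nT/2$ under every causal policy.*

*Proof.* Choose $r$ with $\mathbb P(R_n<r)\le a_n/4$. If a member $i$ has $R_i\ge r$, all other members are within $2R_i$ of its destination. Averaging over the fading, its success probability when $P_i>0$ is at most

$$\Big(1+\theta_n2^{-\alpha}\sum_{j\ne i}P_j/P_i\Big)^{-1}\le C_0\frac{P_i}{\sum_jP_j},\qquad C_0=\max\{1,2^\alpha/\theta_n\},$$

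where the sums run over the members. The expected number of departures per slot is thus at most $C_0+ka_n/4$. This is at most $ka_n/2$ once $k\ge4C_0/a_n$. The bound on $\mathbb P(E)$ is the standard lower bound for confining $k$ independent Brownian motions to a disc. ∎

## IV. Multiple-Class Network

We now return to the interacting queues.

**Theorem 1.** *Let all sources use rule (3), and let $v>0$ be arbitrary.*

*(a) If $\rho<1$, the network is stable for every $\beta>0$. The queue of the typical source converges in law to that of a stationary regime, in which queue lengths and powers have finite moments of all orders. For $v\le1$, the mean delays satisfy $D_n\le C/v^2$, with $C$ independent of $v$.*

*(b) If $\rho>1$ and $\beta>(\alpha-2)/2$, there is $c>0$ such that, almost surely, $\liminf_{t\to\infty}Q_i(t)/t\ge c$ for every source $i$.*

*Proof.* See Appendices B and C. ∎

The load depends on the multipliers, and each class can minimize its own term in (4) without reference to the others. Let $\psi_n$ be the largest convex function below $S_n^{-1}$ on $[0,1)$, and set

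$$\rho^*=\sum_{n=1}^N\lambda_n\psi_n(a_n).$$

The value $\psi_n(a_n)$ is the minimum of $\int S_n^{-1}\,d\pi$ over probability measures $\pi$ on $[0,1]$ with mean $a_n$, where $S_n^{-1}(1)=\infty$. By lower semicontinuity, it is attained at an extreme measure, which has at most two atoms.

Hence there is a variable $\Xi_n\ge0$, with at most two values, such that $\mathbb ES_n(\Xi_n)=a_n$ and $\mathbb E\Xi_n=\psi_n(a_n)$. The choice $M_n=\Xi_n^{1/\delta}$ gives $y_n=1$ and $\rho=\rho^*$.

**Theorem 2.**

*(a) Suppose that each link distance $R_i(t)$ is independent of the past. If $\rho^*>1$, there is $v_0$ such that no causal policy is stable at any speed $v\ge v_0$.*

*(b) For any arrival rates there is $c>0$ such that, for all $v\le1$, all causal policies and all $t\ge\Delta$, the typical source of each class has $\mathbb EQ_i(t)\ge c/v^2$.*

*Proof.* Part (a) is proved in Appendix D. For (b), apply Lemma 3 to the last $\Delta$ slots before time $t$. Since $v^2\Delta\le2$, the expected backlog of class $n$ in a fixed disc is at least a constant times $\Delta$. Divide by the mean number of class $n$ sources in that disc. ∎

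**Corollary 1.** *Suppose that link distances are independent of the past. The set of arrival vectors that causal policies can stabilize at every speed contains $\{\rho^*<1\}$ and is contained in $\{\rho^*\le1\}$. Rule (3) with $M_n=\Xi_n^{1/\delta}$ stabilizes the first set, with mean delays of the optimal order $\Theta(1/v^2)$ as $v\to0$.*

*Proof.* Combine Theorems 1 and 2 with Little's law. ∎

## V. Interpretation and Application of the Results

### A. Rayleigh and constant link distances

Put $\phi_n=c_\alpha\theta_n^\delta\,\mathbb ER_n^2$. For Rayleigh distances this is the constant of [1], and

$$S_n(y)=\frac y{y+\phi_n},\qquad S_n^{-1}(a)=\frac{\phi_na}{1-a}.$$

The inverse is convex, so $M\equiv1$ is optimal and $\rho=\rho^*$ is the left side of (1). Thus the single rule $P=Q^{\alpha/2}$ has stability region (1), up to its boundary, for every number of classes and every speed.

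For a constant distance, $S_n^{-1}(a)=\phi_n/\ln(1/a)$. Aloha with access probabilities $p_n>a_n$ then has load

$$\rho=\sum_{n=1}^N\frac{\phi_n\lambda_np_n}{\ln(p_n/a_n)}.$$

The convex envelope is $\psi_n(a)=e\phi_na$ for $a\le1/e$, and it equals $S_n^{-1}(a)$ beyond. The optimal multiplier is therefore Aloha with $p_n=\min\{1,ea_n\}$. When all rates are at most $1/e$, the region is $\sum_n\phi_n\lambda_na_n<1/e$.

### B. Comparison with high mobility

In the noiseless high-mobility model of [1], [2], queue lengths act as independent marks. A source with $P^\delta=x$ succeeds with probability $S_n(x/I)$, where $I=\sum_m\lambda_m\mathbb EP_m^\delta$. For Rayleigh distances, the queue-driven rule can then be solved exactly.

**Proposition 2.** *In the high-mobility model with Rayleigh distances, let $P^\delta=w_nQ$ for class $n$, with $w_n>0$, and let $\rho<1$. There is a stationary solution in which each queue is the sum of a Poisson variable and an independent Bernoulli variable, and*

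$$D_n=1+\frac{\phi_n}{w_n(1-a_n)}\,\frac{\sum_m\lambda_mw_ma_m}{1-\rho}.$$

*As the weights vary, these delays cover exactly the vectors in $(1,\infty)^N$ that satisfy*

$$\sum_{n=1}^N\phi_n\lambda_n\frac{a_n}{1-a_n}\,\frac{D_n}{D_n-1}=1. \tag{6}$$

*Proof.* Fix $I$, and let $(u_k)$ be the Poisson law with mean $\mu_n=\phi_nIa_n/(w_n(1-a_n))$. Adding an arrival gives the law $\pi_k=(1-a_n)u_k+a_nu_{k-1}$. The success probability at length $k$ is

$$\frac{w_nk}{w_nk+\phi_nI}=\frac{a_nu_{k-1}}{\pi_k},$$

so service turns $\pi$ back into $u$. The consistency equation $I=\sum_n\lambda_nw_n(\mu_n+a_n)$ gives $I=\sum_n\lambda_nw_na_n/(1-\rho)$. Little's law gives $D_n=1+\mu_n/a_n$, and substitution gives (6). Conversely, a vector satisfying (6) is obtained with $w_n=\phi_n/((1-a_n)(D_n-1))$. ∎

Equation (6) is the identity of [1, Lemma 1] for constant powers. At high mobility, queue-driven powers therefore lose nothing in mean delay.

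For constant distances, the conclusion of Theorem 1(b) fails at high mobility. Take one class with $P^\delta=Q$, $\phi\lambda=10$ and $a=0.01$, so that $\rho=10/\ln100>2$. As long as $\mathbb EQ\le2a$, every nonempty queue is served with probability at least $e^{-0.2}>3/4$. Comparison with a Bernoulli server then gives

$$\mathbb EQ\le \frac{a(1-a)}{3/4-a}<2a$$

in the next slot. By induction, the high-mobility network started empty is stable. By Theorem 1(b), the same network is unstable at every finite speed.

### C. Fixed steps in decibels

It is natural to raise the power by a fixed number of decibels at each arrival and lower it equally at each departure. This rule fails at low speeds, however light the traffic.

**Proposition 3.** *Let $P=e^{gQ}\mathbf 1\{Q>0\}$ with $g>0$. For any arrival rates, the network is unstable for all sufficiently small $v>0$.*

*Proof.* Fix a class $n$. Consider the event of Lemma 3 on $[0,T]$, and run its $k$ sources with all others deleted. Each backlog is at most $T$. So, with conditional probability at least $a_n/4$, one of them ends with backlog at least $a_nT/4$. These trials are independent for disjoint discs. By Lemma 2, a successful trial gives the same backlog bound in the full network.

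Place $\lceil e^{2Cv^2T}\rceil$ disjoint discs within distance $O(e^{Cv^2T})$ of the position of the typical source at time $T$. With probability tending to one, some trial succeeds. If $\alpha Cv^2<ga_n/4$, the interference at the typical destination then tends to infinity in probability.

If the queue were tight, its departure probability would tend to zero. Then $\mathbb EQ_i(T)/T\to a_{n(i)}>0$, which contradicts stability. ∎

## VI. Conclusions

When each source transmits with a power of its own backlog, the stability region of an infinite multi-class Poisson network has a closed form at every speed of Brownian motion. For Rayleigh link distances it is the region of [1], now obtained without the high-mobility assumption and without tuning the powers.

We have not decided the boundary case $\rho=1$, or necessity for $\beta\le(\alpha-2)/2$. The proofs do not cover peak power limits or straight-line motion. The optimality in Corollary 1 concerns guarantees valid at all speeds. At a given low speed, a policy that learns the positions may do better.

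## Appendix A: Proof of Lemma 1

We use an inequality of Wu [15, Proposition 3.1]. Let $F$ be a bounded functional of a Poisson process with intensity $\mu$, and let $\nabla_wF$ be its change when a point $w$ is added. If $|\nabla_wF|\le b$ and $\int(\nabla_wF)^2d\mu\le V$, then

$$\mathbb P(|F-\mathbb EF|>r)\le2\exp\Big(-\frac r{2b}\ln\Big(1+\frac{br}V\Big)\Big). \tag{7}$$

Condition on the walk, link vectors and multipliers of source $i$. The triples $w$ consisting of the class, trajectory and multipliers of another source form a Poisson process, with intensity $\mu$. Given this process too, the $\xi_i(t)$ are independent. The conditional mean of $\xi_i(t)$ is zero if $R_i>1/\eta$ or $M_i=0$, and we put $f_t=0$ in those slots. Otherwise the mean is

$$e^{-\theta_n\nu R_i^\alpha/M_i}\prod_w(1-f_t(w)),\qquad \frac{f_t(w)}{1-f_t(w)}=\frac{\theta_nR_i^\alpha\,b_{n(w)}(d)\,M_w}{M_i\,d^{\alpha}}, \tag{8}$$

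where $d$ is the distance from $w$ to $Y_i(t)$.

Let $F\in[0,T]$ be the sum of these means. By Hoeffding's inequality, $\sum_t\xi_i(t)$ is within $\varepsilon T$ of $F$ except with probability negligible in $T$.

Adding $w$ changes $F$ by at most $\ell(w)=\sum_{t=1}^Tf_t(w)$. The multipliers take finitely many values, so

$$f_t(w)\le\min\{1,C(1+d)^{\kappa-\alpha}\}.$$

The right side is integrable over the plane. Hence $\int\ell\,d\mu\le CT$.

The density of a walk after $s$ steps is at most $C\Delta/s$. So, given the trajectory of $w$ up to time $t$, the above bound on $f_{t+s}(w)$ has mean at most $\min\{1,C\Delta/s\}$. Put $x=T/\Delta$. These means sum over $0\le s\le T$ to at most $K=C\Delta\ln(2+x)$. Ordering the times and using the Markov property gives

$$\int\ell^k\,d\mu\le k!\,K^{k-1}CT\qquad(k\ge1).$$

With $b=\Delta\sqrt x$, it follows that $\mu(\ell>b)$ is negligible in $x$.

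Let $F'$ be $F$ computed without the points for which $\ell>b$. Then $\mathbb P(F\ne F')\le\mu(\ell>b)$ and $|\mathbb EF-\mathbb EF'|\le T\mu(\ell>b)$. Inequality (7), with $V=CbT$, gives

$$\mathbb P(|F'-\mathbb EF'|>\varepsilon T)\le2e^{-c\sqrt x}.$$

These bounds are uniform in the data of source $i$.

Finally, the other sources are homogeneous Poisson in every slot. The mean of $F$, given the data of $i$, therefore has the form $\sum_tG(R_i(t),M_i(t))$ with $0\le G\le1$. By Hoeffding's inequality for the multipliers and by (2), it is within $2\varepsilon T$ of $T\,\mathbb E\xi_i$, except with probability negligible in $T$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix B: Proof of Theorem 1(a)

*Step 1: reference service.* Choose $\gamma\in(0,1)$ with $\beta\gamma<\alpha-2$. For a source of class $n$, use (5) with

$$\nu=\eta,\qquad b_m(d)=\Big(\frac{q_m}{q_n}(1+\eta)(1+\eta d^\gamma)\Big)^\beta.$$

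By (8), the Poisson generating functional and dominated convergence, $\mathbb E\xi_i\to s_n>a_n$ as $\eta\to0$. Fix $\eta,\varepsilon\in(0,1)$ such that $\mathbb E\xi_i\ge a_n+2\varepsilon$ for all classes.

Call a length $T\ge1$ *good* for $(i,t)$ if

$$\sum_{s=t-T}^{t-1}(\xi_i(s)-A_i(s))\ge\varepsilon T\quad\text{and}\quad\max_{t-T\le s\le t}|X_i(s)-X_i(t)|\le T/\Delta.$$

Let $\tau_i(t)$ be the supremum of the lengths that are not good, or zero if there are none.

The probability that $\max_{0\le t\le\Delta}\tau_i(t)>x\Delta$ is negligible in $x$. Indeed, moving the endpoints of a window to multiples of $\Delta$ changes the sum by at most $2\Delta$. For large $x$ it thus suffices to control the windows $[-l\Delta,0)$ with integer $l\ge x-1$. Apply Lemma 1 to $\xi_i$ and Hoeffding's inequality to $A_i$, each with tolerance $\varepsilon/4$. Apply the Gaussian maximal inequality to the walk on $[-l\Delta,\Delta]$. Then sum over $l$.

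*Step 2: upper barrier.* Put $\varepsilon'=\varepsilon/(2\bar q)$, and choose $K>2$ with

$$\frac{1+4/K}{1-2/K}\le1+\eta.$$

Then choose $U_0\ge\max\{K,1/\eta\}$ so large that

$$N_0\le\eta\big(U_0(1-2/K)\big)^\beta,\qquad (1/\eta+x)^\gamma\le\varepsilon'x\quad\text{for all }x\ge U_0/K. \tag{9}$$

Define

$$U(z,t)=\max\Big\{U_0\Delta,\ \sup_{j,\ s\in\mathbb Z}\big[K\tau_j(s)-\varepsilon'|t-s|-\Delta|z-X_j(s)|^\gamma\big]\Big\}.$$

To bound its tail, divide time into blocks of length $\Delta$. For a typical source and a block, let $W$ be the sum of two terms: the maximum of $K\tau_j/\Delta$ over the block, and the $\gamma$-th power of the largest displacement from the start of the block. By Step 1, $\mathbb P(W>x)$ is negligible in $x$. For $x\ge U_0$, Campbell's formula gives

$$\mathbb P(U(0,0)>x\Delta)\le\lambda\sum_{l\in\mathbb Z}\int_{\mathbb R^2}\mathbb P\big(W>x+\varepsilon'(|l|-1)_++|z|^\gamma\big)\,dz.$$

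This is negligible in $x$. Hence $U$ is a finite stationary field, and $U/\Delta$ has moments of all orders, bounded uniformly for $v\le1$. By construction,

$$|U(z,t)-U(z',t')|\le\varepsilon'|t-t'|+\Delta|z-z'|^\gamma. \tag{10}$$

*Step 3: comparison.* We show by induction on $t\ge0$ that

$$Q_i(t)\le q_{n(i)}\,U(X_i(t),t)\quad\text{for all }i. \tag{11}$$

Suppose that (11) holds before time $t$ and fails at $t$ for a source $i$ of class $n$. Put $u=U(X_i(t),t)$ and $T=\lfloor u/K\rfloor+1$. Then $T>\tau_i(t)$, so $T$ is good. Also,

$$T/\Delta\ge U_0/K,\qquad T\le2u/K<Q_i(t)\le t.$$

Let $t-T\le s<t$. A queue changes by at most one per slot, so

$$Q_i(s)\ge q_nu(1-2/K).$$

If $R_i(s)\le1/\eta$, then $|X_j(s)-X_i(t)|\le d_{ji}(s)+1/\eta+T/\Delta$. For $j$ of class $m$, the induction hypothesis with (9) and (10) gives

$$Q_j(s)\le q_m\big(u+2\varepsilon'T+\Delta d_{ji}^\gamma\big)\le q_mu\big(1+4/K+\eta d_{ji}^\gamma\big).$$

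Thus $(Q_j(s)/Q_i(s))^\beta\le b_m(d_{ji})$ and $N_0/Q_i(s)^\beta\le\eta$. It follows that $B_i(s)\ge\xi_i(s)$ throughout the window. Using (9), (10) and the hypothesis at time $t-T$,

$$Q_i(t)\le Q_i(t-T)-\varepsilon T\le q_n(u+2\varepsilon'T)-\varepsilon T\le q_nu.$$

This contradiction proves (11).

*Step 4: stationary regime.* Following Loynes [16], start the network empty at time $-m$. By Lemma 2 the queues increase with $m$, and (11) holds for each starting time. They therefore converge to a stationary family that satisfies (11).

The interference converges monotonically. Its limit is finite, because (10) bounds the powers at distance $d$ by $O((1+d)^{\beta\gamma})$ and $\beta\gamma<\alpha-2$. For a transmitting source, equality in the success condition has probability zero, since $h_{ii}(t)$ is continuous and independent of the other terms. The limit thus obeys the queue recursion.

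By (10) and (11), every source in the unit square at time $0$ has backlog at most $\bar q\,(U(0,0)+2\Delta)$. Their number is Poisson. The Cauchy–Schwarz inequality then gives $\mathbb EQ_i^k\le C_k\Delta^k$ for the typical source. Little's law gives $D_n=\mathbb EQ_i/a_n\le C\Delta$. ∎

## Appendix C: Proof of Theorem 1(b)

Here $v$ is fixed. Since $2\beta>\alpha-2$, we can choose $p$, $\omega$ and $\zeta$ such that

$$1<p<2,\qquad \chi:=\beta-\frac{\alpha-2}p>0,\qquad \frac12<\omega<\frac1p,\qquad 0<3\zeta\beta<\chi.$$

In particular, $3\zeta<1$.

*Step 1: two reference services.* For a source of class $n$, define $\xi_i$ by (5) with

$$\nu=0,\qquad b_m(d)=\big((1-\eta)q_m/q_n\big)^\beta\,\mathbf 1\{d\le1/\eta\},$$

and put $\bar\xi_i=\xi_i+\mathbf 1\{R_i>1/\eta\}$. As $\eta\to0$, $\mathbb E\bar\xi_i\to s_n<a_n$. Fix $\eta,\varepsilon\in(0,1)$ such that $\mathbb E\bar\xi_i<a_n-2\varepsilon$ for all classes.

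Define $\bar\xi_i'$ in the same way, but with $b_m=0$ and $\nu=\nu_0$. For large $\nu_0$, its mean is also below $a_n-2\varepsilon$.

*Step 2: a regular environment.* Let $G_t$ be the event that the following hold for every source $i$ with $|X_i(t)|\le t^{1/p}$.

1. For each integer $T\in[t^\zeta,t]$, the sums of $A_i-\bar\xi_i$ and of $A_i-\bar\xi_i'$ over $[t-T,t)$ are at least $\varepsilon T$. During that window, $X_i$ stays within $T^\omega$ of $X_i(t)$.
2. For each slot $s\in[t/2,t]$,
$$\sum_{j\ne i:\ |X_j(s)|\le s^{1/p}/2}M_j(s)h_{ji}(s)\ge c_1t^{2/p}.$$

For one source, item 1 fails with probability negligible in $t$. This follows from Lemma 1, (2), Hoeffding's inequality and the Gaussian maximal inequality. The sum in item 2 is compound Poisson with mean of order $t^{2/p}$. For small $c_1>0$, a Chernoff bound makes its failure negligible too.

By Campbell's formula, $\sum_t\mathbb P(G_t^c)<\infty$. Hence $G=\bigcap_{t>t_0}G_t$ has positive probability for all large $t_0$.

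*Step 3: lower barrier.* Put $c=\varepsilon/(2\bar q)$ and

$$L(z,t)=c\,\big(t^{1/p}-|z|\big)_+^p.$$

Then $L\le ct$ and $0\le\partial_tL\le c$. Consider the inequality

$$Q_i(t)\ge q_{n(i)}\,L(X_i(t),t)\quad\text{for all }i. \tag{12}$$

We claim that, for a large deterministic $t_0$ and on $G$, its validity for $t\le t_0$ implies its validity for all $t$.

Suppose that it first fails at $t>t_0$, for a source $i$ of class $n$. Put $r=t^{1/p}-|X_i(t)|>0$ and $u=cr^p$, so that $Q_i(t)<q_nu$. There are two cases.

*Interior: $r>t^\zeta$.* Fix $K$ with $(1-4/K)/(1+2/K)\ge1-\eta$, and let $T=\lceil u/K\rceil$. For large $t_0$ we have $t^\zeta\le T\le t$ and $T\le2u/K$.

Since $p\omega<1$, we have $T^\omega=o(r)$, uniformly as $t_0\to\infty$. So for $t-T\le s<t$ and $|z-X_i(t)|\le T^\omega+2/\eta$,

$$L(z,s)\ge c\,(r-T^\omega-2/\eta)^p-cT\ge u-2cT. \tag{13}$$

The last inequality uses $T\ge u/K$.

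Throughout the window, $Q_i(s)\le q_nu(1+2/K)$. Suppose that $R_i(s)\le1/\eta$. By (12) and (13), every source $j$ of class $m$ with $d_{ji}(s)\le1/\eta$ has

$$Q_j(s)\ge q_mu(1-4/K)\ge(1-\eta)\frac{q_m}{q_n}Q_i(s).$$

Hence $B_i(s)\le\bar\xi_i(s)$ in every slot of the window. It follows that

$$Q_i(t)\ge Q_i(t-T)+\varepsilon T\ge q_n(u-2cT)+\varepsilon T\ge q_nu,$$

a contradiction.

*Edge: $r\le t^\zeta$.* Now $Q_i(t)<t^{2\zeta}$. Let $T=\lceil t^{3\zeta}\rceil$, which is at most $t/2$ for large $t_0$. In the window $[t-T,t)$ we have $Q_i(s)\le2T$.

By (12), every source with $|X_j(s)|\le s^{1/p}/2$ has $Q_j(s)\ge ct/8$. If $R_i(s)\le1/\eta$, all these sources are within $3t^{1/p}$ of $Y_i(s)$. By item 2, the interference at $Y_i(s)$ is then at least

$$(ct/8)^\beta\,c_1t^{2/p}\,(3t^{1/p})^{-\alpha}=c_2t^\chi.$$

For large $t_0$ this exceeds $\nu_0(2T)^\beta$, because $3\zeta\beta<\chi$. Hence $B_i(s)\le\bar\xi_i'(s)$ throughout the window, and $Q_i(t)\ge\varepsilon T>t^{2\zeta}$. This contradiction proves the claim.

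*Step 4: the seed.* Let $J$ be the finite set of sources that visit the disc $|z|\le t_0^{1/p}$ during $[0,t_0]$. Condition on all random inputs except the variables $A_i(s)$ and $h_{ii}(s)$ with $i\in J$ and $0\le s<t_0$.

Let $F$ be the event that all these arrivals equal one and that, for $i\in J$ and $1\le s<t_0$,

$$M_i(s)\,t_0^\beta\,h_{ii}(s)R_i(s)^{-\alpha}\le\theta_{n(i)}\sum_{j\notin J}A_j(s-1)M_j(s)h_{ji}(s)d_{ji}(s)^{-\alpha}.$$

The right side is fixed by the conditioning and is almost surely positive. So $F$ has positive conditional probability.

Since $Q_j(s)\ge A_j(s-1)$, no packet leaves $J$ before time $t_0$ on $F$. Thus $Q_i(t)=t$ for $i\in J$ and $t\le t_0$, and (12) holds up to time $t_0$.

Both $F$ and $G$ are increasing in the unconditioned arrivals and decreasing in the unconditioned gains. Harris's inequality [17] says that two such events of independent variables are positively correlated. Applying it conditionally gives $\mathbb P(F\cap G)>0$.

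On $F\cap G$, (12) holds forever. Almost surely, every walk satisfies $|X_i(t)|=o(t^{1/p})$. So, with positive probability, $\liminf_tQ_i(t)/t\ge c$ for all $i$. This event is invariant under translations of the plane. The independently marked Poisson network is ergodic, so the event has probability one. ∎

## Appendix D: Proof of Theorem 2(a)

*Step 1: a supporting line.* Let $k_n$ be a subgradient of $\psi_n$ at $a_n$, and let $k=\max_nk_n$. Since $\psi_n(0)=0<\psi_n(a_n)$, we have $k_n>0$ and $m_n:=k_na_n-\psi_n(a_n)\ge0$. The inequalities $y\ge\psi_n(S_n(y))$ and $S_n\le1$ give

$$k_nS_n(y)\le\min\{y,k\}+m_n. \tag{14}$$

*Step 2: a bound for arbitrary powers.* Let $H\ge1$, let $\pi$ be a finite measure on $(0,\infty)$ with mass $|\pi|$, and put $F(x)=\int\min\{x'/x,H\}\,\pi(dx')$. Then

$$\int\min\{1/F(x),k\}\,\pi(dx)\le1+\frac{k+|\pi|}{\sqrt H}. \tag{15}$$

This is clear if $|\pi|\le H^{-1/2}$. Otherwise choose $x_*$ with $\pi(x_*,\infty)\le H^{-1/2}\le\pi[x_*,\infty)$, and split the integral into three ranges.

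- The range $x>x_*$ contributes at most $k/\sqrt H$.
- For $x\le x_*/H$ we have $F(x)\ge\sqrt H$, so this range contributes at most $|\pi|/\sqrt H$.
- In the remaining range, $F(x)\ge x^{-1}\int_{(0,x_*]}x'\,\pi(dx')$, so it contributes at most one.

*Step 3: success probabilities.* Fix a slot and $\eta\in(0,1/2)$. Condition on the past and on the chosen powers, and put $x_j=P_j^\delta$. The new positions are independent, with Gaussian densities $g_j$.

Suppose that source $i$ has class $n$, $x_i>0$, $X_i=z$ and $R_i=r\le1/\eta$. Given also $Y_i$, its success probability is at most $\exp(-\sum_{j\ne i}e_j)$, where $e_j=0$ for silent sources and otherwise

$$e_j=\int_{\mathbb R^2}\frac{g_j(Y_i+y)\,dy}{1+|y|^\alpha P_i/(\theta_nr^\alpha P_j)}.$$

Replacing $x_j/x_i$ by $\min\{x_j/x_i,H\}$ decreases $e_j$. After this replacement, the scale of the kernel is bounded. So there is $b=b(\eta,H)$ such that the disc $|y|\le b-1/\eta$ always carries a fraction $1-\eta$ of its integral. With $\hat g_j(z)=\inf_{|y|\le b}g_j(z+y)$, we get

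$$e_j\ge(1-\eta)\,c_\alpha\theta_n^\delta r^2\min\{x_j/x_i,H\}\,\hat g_j(z).$$

Let $\pi_z$ be the measure that puts mass $\hat g_j(z)$ at each positive $x_j$, and let $F_z$ be the corresponding function in Step 2. The term $j=i$ contributes $\hat g_i(z)\le C/v^2$ to $F_z(x_i)$, with $C$ independent of $v$. Also, $e^{-(1-\eta)u}\le e^{-u}+\eta$ for $u\ge0$.

Now average over $R_i$, which is independent of the past. The success probability given $X_i=z$ is at most

$$S_n\big(1/F_z(x_i)\big)+\varepsilon_1,\qquad \varepsilon_1=\max_m\mathbb P(R_m>1/\eta)+\eta+\frac{C'}{\eta^2v^2},$$

where $C'$ does not depend on $v$ or on the policy.

*Step 4: drift.* Let $\varepsilon_2$ be the maximum of $1-\int\hat g_j$ over the classes. For fixed $b$, it tends to zero as $v\to\infty$.

Multiply the success probability of source $i$ by $k_{n(i)}g_i(z)$, sum over $i$, integrate $z$ over a unit square and take expectations. Replacing $g_i$ by $\hat g_i$ costs at most $k\lambda\varepsilon_2$. By Campbell's formula, the expected sum of $\hat g_i(z)$ over class $n$ is at most $\lambda_n$.

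Write $\bar B_n$ for the departure probability of the typical source of class $n$ in this slot. By (14) and (15),

$$\sum_nk_n\lambda_n\bar B_n\le\sum_n\lambda_nm_n+1+\frac{k+\lambda}{\sqrt H}+k\lambda(\varepsilon_1+\varepsilon_2).$$

Here $\sum_n\lambda_nm_n=\sum_nk_n\lambda_na_n-\rho^*$. Choose $H$ large, then $\eta$ small, and then $v_0$ large, so that the last two terms total at most $(\rho^*-1)/2$ for all $v\ge v_0$. These choices do not depend on the policy or on the slot.

The weighted mean backlog $\sum_nk_n\lambda_n\mathbb EQ_n(t)$ then increases by at least $(\rho^*-1)/2$ per slot, where $Q_n$ is the queue of the typical source of class $n$. This is incompatible with stability. ∎
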